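# Strong consistency of Fréchet trees and forests in separable metric spaces, with an exact moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fréchet trees and Fréchet random forests predict a metric space valued output from metric space valued inputs. Their original consistency theorem concerns a single regressogram with Euclidean inputs, a regular density, and a bounded output space of finite doubling dimension. We prove strong consistency for arbitrary separable input and output spaces, without density, dimension or boundedness assumptions. For the class of partitioning rules of a given complexity, our tail condition on the output is necessary and sufficient. The result extends to bootstrap forests of any size, under a uniqueness assumption that cannot be dropped when trees are aggregated by a Fréchet mean. We then answer a question of Capitaine, Bigot, Thiébaut and Genuer on 2-means splits. Depth-limited 2-means trees are consistent in finite dimension if nodes are sometimes offered a single variable. They can fail otherwise, and they can fail in Hilbert space. With 2-medoids splits, the positive result holds in every separable metric space.

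## 1 Introduction

Random forests (Breiman, 2001) average many randomized trees, each of which averages the outputs observed in a cell of a data-driven partition. Threshold splits and averages are not available for data such as curves, shapes or distributions. Capitaine et al. (2019) replaced them by Voronoï splits and Fréchet means, which gives Fréchet trees and Fréchet random forests.

Their Theorem 1 asserts the strong consistency of a single Fréchet regressogram. The inputs lie in $\mathbb R^p$, and the output space has finite diameter and finite doubling dimension. Six properties are assumed:

- a bounded, uniformly continuous joint density whose input marginal is bounded below (P1);
- $o(n)$ cells (P2) and a subexponential growth function (P3);
- two conditions on the volume of the cells (P4, P5);
- vanishing cell diameters (P6).

The theorem is applied to purely random trees on $[0,1]$, and the case of 2-means splits is left open.

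For real outputs, the theory of data-driven partitions goes back to Gordon and Olshen (1984), Lugosi and Nobel (1996) and Nobel (1996). Unbounded outputs are usually handled by truncating the estimate (Györfi et al., 2002, Theorem 13.1) or by excluding cells with few observations (Györfi, 1991; Györfi and Weiss, 2021).

For metric space valued outputs, Tsir Cohen and Kontorovich (2022) designed one particular algorithm, based on nets and truncation, which is strongly consistent for the unsquared metric loss between separable spaces. Qiu et al. (2024) and Bulté and Sørensen (2023) studied forests that pool the weights of their trees, with Euclidean inputs and bounded outputs. The latter note the absence of a consistency result for the two-stage forest of Capitaine et al. Finally, Haghiri et al. (2018) analyzed simplified Voronoï trees on a cube under a density assumption.

Our contribution is twofold. First, we remove P1, P4, P5, the doubling assumption and the Euclidean structure of the inputs. We replace boundedness by an exact tail condition, without modifying the estimator, and we cover bootstrap forests. Second, we treat 2-means and 2-medoids trees. Along the way we show that the pointwise assertion of the original theorem is false as stated, and we give a corrected version.

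Section 2 defines the predictors, Section 3 states the results, and Section 4 discusses their scope. The longer proofs are in the appendices.

## 2 Fréchet trees and forests

### 2.1 Prediction

Let $(\mathcal X,d_{\mathcal X})$ and $(\mathcal Y,d)$ be separable metric spaces, and fix $o\in\mathcal Y$. The learning sample $\mathcal L_n$ consists of the first $n$ terms of a sequence of independent copies $(X_i,Y_i)$ of $(X,Y)$.

A tree uses a random element $\Theta$ that is independent of the data. It includes weights $w_1,\dots,w_n$, which are either all equal to one (no resampling) or the multiplicities of a bootstrap sample of size $n$. A partitioning rule maps $(\mathcal L_n,\Theta)$ to a finite Borel partition $\pi_n$ of $\mathcal X$. Writing $\pi_n[x]$ for the cell of $x$, set

$$
\nu_{n,x}=\frac{\sum_i w_i\mathbf 1\{X_i\in\pi_n[x]\}\,\delta_{Y_i}}{\sum_i w_i\mathbf 1\{X_i\in\pi_n[x]\}},\qquad r_n(x,y)=\int d^2(y',y)\,\nu_{n,x}(dy'),
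$$

with $\nu_{n,x}=\delta_o$ if the denominator vanishes. The Fréchet regressogram $T_n(x)$ minimizes $r_n(x,\cdot)$ over $\mathcal Y$.

Fréchet means need not exist, so minimizations over $\mathcal Y$ are understood up to a deterministic tolerance $\eta_n\to0$. Cells are numbered. The number of the cell of $x$ and all predictions are assumed jointly measurable in $(x,\mathcal L_n,\Theta)$.

### 2.2 Aggregation

A forest uses $q_n\ge1$ independent copies of $\Theta$. We write $\langle\cdot\rangle$ for the average over its trees. The Fréchet random forest $F_n$ of Capitaine et al. and the pooled forest $\widetilde F_n$ of Qiu et al. are defined by

$$
F_n(x)\in\arg\min_y\,\langle d^2(y,T_n(x))\rangle,\qquad \widetilde F_n(x)\in\arg\min_y\,\langle r_n(x,y)\rangle .
$$

### 2.3 Splitting rule and tree building

Suppose that $\mathcal X=\prod_{j=1}^p(\mathcal X_j,d_j)$ and $d_{\mathcal X}=\sum_jd_j$. A split of a node $A$ on variable $j$ is given by a pair $(c_1,c_2)$ in $\mathcal X_j$. It sends $x$ to the first child if $d_j(x^{(j)},c_1)\le d_j(x^{(j)},c_2)$, and to the second child otherwise. We choose the pair to minimize

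$$
\sum_{i:X_i\in A}w_i\min_{s=1,2}d_j^2(X_i^{(j)},c_s).
$$

The *2-means* split minimizes over all of $\mathcal X_j$. The *2-medoids* split minimizes over the values $X_i^{(j)}$ with $X_i\in A$ and $w_i>0$. Ties are broken by a fixed rule.

At each node, `mtry` distinct variables are drawn uniformly. Among their splits, we use the one that most decreases the Fréchet variance of the outputs. A variable that is constant on the observations of the node offers only the trivial split, which passes the node unchanged to the next level. As in Denil et al. (2013), `mtry` may be random, with a fixed law and independently across nodes. We put

$$
\theta=\mathbb P(\texttt{mtry}=1).
$$

The tree is grown to depth $k_n$. Nontrivial splits leave observations in both children, so stopping earlier at pure nodes would not change $\nu_{n,x}$.

## 3 Theory

### 3.1 Problem

Let $P$ be the law of $(X,Y)$ and $\mu$ the law of $X$. Set $Z=d^2(Y,o)$ and assume throughout that $\mathbb EZ<\infty$. Let $\nu_x$ be the conditional law of $Y$ given $X=x$, which exists on the completion of $\mathcal Y$. Define

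$$
r(x,y)=\int d^2(y',y)\,\nu_x(dy'),\qquad r^*(x)=\inf_y r(x,y),\qquad R(\phi)=\int r(x,\phi(x))\,\mu(dx).
$$

By separability, $R^*=\int r^*d\mu$ is the infimum of $R$ over measurable maps.

We call the conditional means *well separated* if, for $\mu$-almost every $x$, the function $r(x,\cdot)$ has a minimizer $\phi^*(x)$ and

$$
g_\delta(x):=\inf\{r(x,y)-r^*(x):d(y,\phi^*(x))>\delta\}>0\quad\text{for all }\delta>0.
$$

When closed balls are compact, this just means that the minimizer is unique. It always holds in Hadamard spaces, where $r(x,y)-r^*(x)\ge d^2(y,\phi^*(x))$ (Sturm, 2003).

### 3.2 Family of partitions

The growth function of all Voronoï splits can be exponential in infinite dimension. Following an idea of Herbrich and Williamson (2002), we count only the partitions that the rule produces from a double sample.

**Definition 1 (Complexity).** Fix a value of $\Theta$ and points $(x_i^s,y_i^s)$, with $i\le n$ and $s\in\{0,1\}$. Each $\sigma\in\{0,1\}^n$ gives a sample $(x_i^{\sigma_i},y_i^{\sigma_i})_{i\le n}$, and hence a partition. Count the distinct sets $\{(i,s):x_i^s\in U\}$, where $U$ is a union of cells of one of these partitions. We denote by $\Gamma_n$ the largest possible count. We define $\Gamma_n[x]$ in the same way, with $U$ restricted to be the cell of $x$.

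Suppose that the rule takes values in a family $\Pi_n$ with at most $\mathcal C(\Pi_n)$ cells and growth function $\Delta_n^*(\Pi_n)$. Counting separately for $s=0$ and $s=1$ gives

$$
\Gamma_n\le\big(2^{\mathcal C(\Pi_n)}\Delta_n^*(\Pi_n)\big)^2. \tag{1}
$$

**Definition 2 (Distortion).** Let $\rho=\min(1,d_{\mathcal X})$ and $\mu_n^w=\frac1n\sum_iw_i\delta_{X_i}$. Set

$$
D(\pi,m)=\sum_{A\in\pi}\inf_{c\in\mathcal X}\int_A\rho(x,c)\,m(dx),\qquad D_n=\min\{D(\pi_n,\mu),D(\pi_n,\mu_n^w)\}.
$$

### 3.3 Fréchet regressograms and forests

A sequence $(\kappa_n)$ is called a *scale* if, for large $n$, we have $\kappa_n\ge\log n$ and $n/\kappa_n$ is nondecreasing and tends to infinity. Our main result is the following.

**Theorem 1.** *Let $\mathcal X$ and $\mathcal Y$ be separable, let $(\kappa_n)$ be a scale, and let $(q_n)$ be arbitrary. Consider the following properties:*

- **H1.** $\log\Gamma_n=O(\kappa_n)$.
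- **H2.** $\langle D_n\rangle\to0$ *almost surely.*
- **H3.** $\sum_n\mathbb P\big(d^2(Y,o)>\varepsilon n/\kappa_n\big)<\infty$ *for every $\varepsilon>0$.*

*(i) Under H1–H3, $\langle R(T_n)\rangle\to R^*$ and $R(\widetilde F_n)\to R^*$ almost surely.*

*(ii) If moreover the conditional means are well separated, then $\int d^2(F_n,\phi^*)\,d\mu\to0$ and $R(F_n)\to R^*$ almost surely.*

*(iii) Conversely, take any separable $\mathcal Y$, any law of $Y$ and any scale for which H3 fails. Let $X$ be uniform on a circle in $\mathbb R^2$ and independent of $Y$. There is a single tree with Voronoï splits and no resampling that satisfies H1 and H2, and for which $\limsup_nR(T_n)>R^*$ almost surely.*

*If H2 holds only in probability, then (i) and (ii) hold in probability.*

*Proof.* See Appendix A. ∎

For $\kappa_n=n^\alpha$ with $0<\alpha<1$, H3 means $\mathbb E\,d(Y,o)^{2/(1-\alpha)}<\infty$. For $\kappa_n=\log n$, it means $\mathbb E[Z\log^+Z]<\infty$. For bounded outputs it is automatic, which yields the global assertion of Capitaine et al. under fewer assumptions.

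**Corollary 1.** *Let $\mathcal Y$ be bounded and separable. If a rule satisfies P2, P3 and P6, then $R(T_n)\to R^*$ almost surely.*

*Proof.* Let $\kappa_n=n\sup_{m\ge n}m^{-1}\log(m\Gamma_m)$. By (1), P2 and P3, this is a scale, and H1 holds. Moreover $D_n\le\int\min(1,\operatorname{diam}\pi_n[x])\,\mu(dx)$, which tends to zero almost surely by P6, Fubini's theorem and dominated convergence. Apply Theorem 1 with $q_n=1$. ∎

In Euclidean regression, an average of consistent trees is consistent. This fails for Fréchet aggregation, so the extra assumption in (ii) cannot be removed.

**Proposition 1.** *Let $\mathcal X$ be a single point, and let $Y$ be uniform on three equally spaced points of a circle with the arc distance. For bootstrap forests with any $q_n\ge2$, H1–H3 hold but $\liminf_n\mathbb ER(F_n)>R^*$.*

The original theorem also asserts that $r(x,T_n(x))\to r^*(x)$ at each $x$, and its global assertion is deduced from this. The proof applies Bernstein's inequality as if the cell of $x$ were independent of the sample. In fact the mass of the cell must be compared with its complexity.

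**Proposition 2.** *Consider a single regressogram without resampling.*

*(i) P1–P6 do not imply $r(x,T_n(x))\to r^*(x)$, even for $\mathcal X=\mathcal Y=[0,1]$.*

*(ii) Let $\mathcal Y$ be bounded, and let $x'\mapsto\nu_{x'}$ be weakly continuous at $x$. If, almost surely,*

$$
\operatorname{diam}\pi_n[x]\to0\quad\text{and}\quad\frac{n\,\mu(\pi_n[x])}{\log(n\Gamma_n[x])}\to\infty,
$$

*then $r(x,T_n(x))\to r^*(x)$ almost surely.*

Both propositions are proved in Appendix B. For deterministic partitions $\Gamma_n[x]=1$, so the mass condition follows from P1 and P5.

### 3.4 Fréchet 2-means and 2-medoids trees

We now consider the trees of Section 2.3.

**Theorem 2.** *Suppose that each variable either is split by 2-medoids, or lies in a finite-dimensional Euclidean space and is split by 2-means. Assume:*

- **A1.** $\theta>0$, *and $\mathbb E\,d_{\mathcal X}^2(X,x_0)<\infty$ for some $x_0$.*
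- **A2.** $k_n\to\infty$, *and $2^{k_n}\log n=O(\kappa_n)$ for a scale satisfying H3.*

*Then (i) and (ii) of Theorem 1 hold in probability. They hold almost surely if $q_n/\log n\to\infty$, and also if $p=1$ and there is no resampling.*

For bounded outputs, A2 reduces to $k_n\to\infty$ and $2^{k_n}=o(n/\log n)$. The next result shows that neither $\theta>0$ nor the restriction of 2-means to finite dimension can be removed.

**Theorem 3.** *Let $k_n\to\infty$ with $2^{k_n}=o(n/\log n)$. Consider a single tree with exact means and no resampling.*

*(i) Let $p\ge2$ and $\theta=0$. There is a distribution with $X\in[0,1]^p$, compact $\mathcal Y$ and $R^*=0$ such that, for either split function, $\liminf_nR(T_n)\ge1/5$ almost surely.*

*(ii) Let $p=1$, $\mathcal X=\ell^2$, $\mathcal Y=[0,1]$ and $\delta>0$. There is a compactly supported distribution with $R^*=0$ for which the 2-means tree satisfies $\limsup_n\mathbb ER(T_n)\ge1-\delta$.*

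The proofs are in Appendices C and D. On the distribution of (ii), the 2-medoids tree is strongly consistent by Theorem 2.

The decrease of distortion under greedy Euclidean splits was studied by Nobel (1997) and Verma et al. (2009). Part (i) is in the spirit of the example of Biau et al. (2008) for greedy classification trees. Part (ii) parallels the failure of nearest neighbors in infinite dimension (Cérou and Guyader, 2006).

## 4 Discussion

Consistency of Fréchet regressograms requires no geometric property of the two spaces beyond separability. What matters is the balance between the complexity of the rule and the tail of the output. Geometry enters when trees are aggregated by a second Fréchet mean, and when split representatives range over an infinite-dimensional space.

The results have limitations. H3 is exact for the class of rules satisfying H1 and H2, but a particular rule may need less. Our 2-means trees are stopped at a prescribed depth, so fully grown trees and cross-validated pruning are not covered. Finally, the regression function in Theorem 3(ii) is discontinuous, and we do not settle the continuous case in Hilbert space.

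## Appendix A. Proof of Theorem 1

We discretize the output, as Tsir Cohen and Kontorovich (2022) do. The discrete part follows the scheme of Lugosi and Nobel (1996), with the Lipschitz approximation used by Györfi and Weiss (2021). The tail is treated separately, as in Györfi (1991), and we control it through its level sets.

Write $Z_i=d^2(Y_i,o)$ and $Z_n^*=\max_{i\le n}Z_i$. Let $P_n$ be the empirical law and $P_n^w=\frac1n\sum_iw_i\delta_{(X_i,Y_i)}$. We write $\lambda f$ for $\int f\,d\lambda$, and $B_U$ for $B\cap(U\times\mathcal Y)$.

### A.1 Three lemmas

The first lemma is a relative deviation bound of Vapnik–Chervonenkis type.

**Lemma 1.** *Fix $\Theta$, a set $J\subset\{1,\dots,n\}$, a Borel set $B\subset\mathcal X\times\mathcal Y$ and $t\ge1$. Put $N(U)=\#\{i\in J:(X_i,Y_i)\in B_U\}$ and $m(U)=|J|P(B_U)$. With probability at least $1-4\Gamma_ne^{-t}$, every union $U$ of cells of $\pi_n$ satisfies*

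$$
|N(U)-m(U)|\le8\sqrt{t\,m(U)}+5t. \tag{2}
$$

*For $U=\pi_n[x]$ alone, $\Gamma_n$ may be replaced by $\Gamma_n[x]$.*

*Proof.* Let $N'$ be the corresponding count for an independent second sample. If (2) fails, select the first $U$ that violates it. By Chebyshev's inequality, $|N'-m|\le\sqrt{2m}$ with conditional probability at least $1/2$. We claim that in this case

$$
|N-N'|>\sqrt{2t(N+N')}. \tag{3}
$$

Indeed, put $a=|N-m|$, so that $N+N'\le3m+a+1$. If (3) failed, we would have

$$
a\le\sqrt{2m}+\sqrt{6tm}+\sqrt{2ta}+\sqrt{2t}\le(\sqrt2+\sqrt6)\sqrt{tm}+\frac a2+(1+\sqrt2)t,
$$

which implies (2).

Now exchange the $i$-th observations of the two samples with probability $1/2$, independently for each $i$. This preserves their joint law. Given the $n$ pairs, the trace of $U$ belongs to a fixed list of at most $\Gamma_n$ sets. For each set in the list, $N+N'$ is fixed and $N-N'$ is a sum of at most $N+N'$ independent signs. By Hoeffding's inequality, (3) then has probability at most $2e^{-t}$. A union bound concludes, and the same argument applies to $\Gamma_n[x]$. ∎

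**Lemma 2.** *Assume H1 and let $t_n=\log\Gamma_n+5\log n$. Fix a finite Borel partition $\mathcal B$ of $\mathcal X\times\mathcal Y$, a number $\gamma>0$, and a Borel function $h$ with $0\le h(y)\le d^2(y,o)$. With probability $1-O(n^{-5})$, the following hold:*

*(a) $\sum_{A\in\pi_n}\sum_{B\in\mathcal B}|P_n^w(B_A)-P(B_A)|\le\gamma$;*

*(b) $\mu(U)\le4\mu_n^w(U)+148\,t_n/n$ for every union $U$ of cells;*

*(c) $P_n^wh\le2P_nh+t_nZ_n^*/n$.*

*Proof.* Let $J_k=\{i:w_i\ge k\}$ and $K=\lceil12/\gamma\rceil$. Except with exponentially small probability,

$$
|J_1|\ge n/2,\qquad\sum_{k>K}|J_k|=\sum_i(w_i-K)_+\le3n/K.
$$

This is trivial without resampling. For the bootstrap it follows from McDiarmid's inequality: changing one draw changes each quantity by at most one, and their means are respectively at least $(1-1/e)n$ and at most $n\mathbb Ew_1^2/K\le2n/K$.

For (a), write

$$
P_n^w-P=\frac1n\sum_{k\ge1}\Big(\sum_{i\in J_k}\delta_{(X_i,Y_i)}-|J_k|P\Big).
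$$

The terms with $k>K$ contribute at most $6/K\le\gamma/2$. For $k\le K$ and $B\in\mathcal B$, apply Lemma 1 with $J=J_k$ and $t=t_n$. Grouping the cells by the sign of their deviation bounds the contribution by $2(8\sqrt{nt_n}+5t_n)/n$, which tends to zero.

For (b), take $J=J_1$ and $B=\mathcal X\times\mathcal Y$. Since $8\sqrt{tm}\le m/2+32t$, inequality (2) gives $m\le2N+74t_n$. Now use $m\ge n\mu(U)/2$ and $N\le n\mu_n^w(U)$.

Part (c) is trivial without resampling or when $Z_n^*=0$. Otherwise, given the data, $S=nP_n^wh/Z_n^*$ is a sum of independent variables in $[0,1]$. Hence, conditionally, $\mathbb Ee^S\le e^{(e-1)\mathbb ES}$ and $\mathbb P(S>2\mathbb ES+t_n)\le n^{-5}$. ∎

A *quantizer* $\psi$ is a nearest point map onto a finite set $\Psi$, and its *error* is $\xi(y)=d^2(y,\psi(y))$. For a law with finite second moment on a separable space, the mean error can be made arbitrarily small. It suffices to take the first terms of a dense sequence and use dominated convergence. We write $\psi_*\lambda$ for the image of a law $\lambda$, seen as a probability vector.

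**Lemma 3.** *For laws $\lambda,\lambda'$ with finite second moments and every point $y$,*

$$
\Big|\|d(\cdot,y)\|_{L^2(\lambda)}-\|d(\cdot,y)\|_{L^2(\lambda')}\Big|\le\sqrt{\lambda\xi}+\sqrt{\lambda'\xi}+\operatorname{diam}(\Psi)\,\|\psi_*\lambda-\psi_*\lambda'\|_1^{1/2}.
$$

*Proof.* By Minkowski's inequality, replacing $\lambda$ by $\psi_*\lambda$ changes the first norm by at most $\sqrt{\lambda\xi}$, and likewise for $\lambda'$. Couple the two images so that they differ with probability at most $\|\psi_*\lambda-\psi_*\lambda'\|_1$, and apply Minkowski's inequality again. ∎

### A.2 Proof of (i)

Set $e_n(x)=\sup_y|r_n(x,y)^{1/2}-r(x,y)^{1/2}|$. The supremum can be taken over a countable dense set. By the definition of $T_n$,

$$
r(x,T_n(x))^{1/2}\le r^*(x)^{1/2}+2e_n(x)+\sqrt{\eta_n}.
$$

Since $|\langle r_n\rangle^{1/2}-r^{1/2}|\le\langle e_n^2\rangle^{1/2}$, the same bound holds for $\widetilde F_n$ with $\langle e_n^2\rangle^{1/2}$ in place of $e_n$. By Minkowski's inequality, it suffices to prove that $\langle\mu e_n^2\rangle\to0$.

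*Step 1: discretization.* Fix $\varepsilon\in(0,1)$. Choose $L\ge1$ such that $h(y)=(d^2(y,o)-L)_+$ satisfies $\mathbb Eh(Y)\le\varepsilon$. Then choose a quantizer with $o\in\Psi$ and $\mathbb E\xi(Y)\le\varepsilon^2/L$. The set $G_0=\{\xi>\varepsilon\}$ has probability at most $\varepsilon/L$. Since $\xi\le d^2(\cdot,o)$,

$$
\xi\le\varepsilon+L\mathbf 1_{G_0}+h.
$$

Let $\mathcal G$ be the finite partition generated by $\psi$ and $G_0$, and put

$$
v(x)=\sum_{G\in\mathcal G}|\nu_{n,x}(G)-\nu_x(G)|,\qquad H(x)=\nu_{n,x}h.
$$

Then $\nu_{n,x}\xi\le\varepsilon+L\nu_x(G_0)+Lv(x)+H(x)$. With $L'=L+\operatorname{diam}^2\Psi$, Lemma 3 gives

$$
\mu e_n^2\le9\varepsilon+3L'\,\mu v+3\,\mu H. \tag{4}
$$

*Step 2: the discrete part.* Let $\zeta=\varepsilon/(30L')$ and $g(x)=(\nu_x(G))_{G\in\mathcal G}$. Bounded Lipschitz functions are dense in $L^1(\mu)$. So there are a vector valued function $f$ and $\Lambda\ge1$ with

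$$
\mu\|g-f\|_1\le\zeta,\qquad\|f(x)-f(x')\|_1\le\Lambda\rho(x,x').
$$

Put $\gamma=\zeta/\Lambda$. Partition $\mathcal X$ into Borel sets $S_0,\dots,S_M$ such that $\mu(S_0)\le\gamma$ and $\operatorname{diam}S_i\le\gamma$ for $i\ge1$. Call a tree *good* if it satisfies (a)–(c) of Lemma 2 for this $\gamma$, this $h$ and $\mathcal B=\{S_i\times G\}$. Until Step 4 we consider a good tree.

Let $\bar g$ be the $\mu$-average of $g$ on each cell, and let $\hat g(x)=(\nu_{n,x}(G))_G$. On every cell $A$, including one without observations, $\hat g$ is a probability vector and $\mu_n^w(A)\hat g=(P_n^w(A\times G))_G$. Therefore

$$
\mu(A)\|\hat g-\bar g\|_1\le|\mu(A)-\mu_n^w(A)|+\sum_G|P_n^w(A\times G)-P(A\times G)|.
$$

By (a), $\mu\|\hat g-\bar g\|_1\le2\gamma$. Comparing $g$ with $f$ also gives $\mu\|g-\bar g\|_1\le2\zeta+2\Lambda D(\pi_n,\mu)$.

For any points $c_A$, the function $\sum_A\mathbf 1_A\rho(\cdot,c_A)$ lies in $[0,1]$ and oscillates by at most $\gamma$ on each $A\cap S_i$ with $i\ge1$. By (a), its $\mu$-integral exceeds its $\mu_n^w$-integral by at most $3\gamma$. Thus $D(\pi_n,\mu)\le D_n+3\gamma$, and

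$$
\mu v\le10\zeta+2\Lambda D_n. \tag{5}
$$

*Step 3: the tail.* The function $H$ is constant on cells, takes values in $[0,Z_n^*]$, and satisfies $\mu_n^wH=P_n^wh$. Its level sets are unions of cells, so (b) and (c) give

$$
\mu H=\int_0^{Z_n^*}\mu(H>s)\,ds\le4P_n^wh+148\frac{t_nZ_n^*}n\le8P_nh+152\frac{t_nZ_n^*}n. \tag{6}
$$

Combining (4)–(6), every good tree satisfies

$$
\mu e_n^2\le10\varepsilon+6L'\Lambda D_n+24P_nh+456\,t_nZ_n^*/n. \tag{7}
$$

*Step 4: averaging.* The proportion $\beta_n$ of trees that are not good has mean $O(n^{-5})$. Hence $\sum_nn\beta_n<\infty$ almost surely. For every tree we have $e_n(x)\le r_n(x,o)^{1/2}+r(x,o)^{1/2}$, so $\mu e_n^2\le2Z_n^*+2\mathbb EZ$, which is almost surely $O(n)$. The trees that are not good therefore contribute $o(1)$ to $\langle\mu e_n^2\rangle$.

By H3 and the Borel–Cantelli lemma, $\kappa_nZ_n/n\to0$ almost surely. Since $n/\kappa_n$ increases to infinity, we also have $\kappa_nZ_n^*/n\to0$. Moreover $t_n=O(\kappa_n)$ and $P_nh\to\mathbb Eh(Y)\le\varepsilon$. It follows from (7) that, almost surely, for all large $n$,

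$$
\langle\mu e_n^2\rangle\le35\varepsilon+6L'\Lambda\langle D_n\rangle .
$$

The constants $L'$ and $\Lambda$ do not depend on $n$, and $\varepsilon$ is arbitrary. This proves (i) in both modes of convergence.

### A.3 Proof of (ii)

The map $\phi^*$ is measurable as a limit of measurable approximate minimizers, and $g_\delta$ is a countable infimum. Put $\Delta(x,y)=r(x,y)-r^*(x)$. Minkowski's inequality gives $d(y,\phi^*)\le\sqrt r+\sqrt{r^*}$, so $d^2(y,\phi^*)\le2\Delta+4r^*$. If $d(y,\phi^*)>\delta$, then $\Delta\ge g_\delta$. Thus, for all $\delta,K>0$,

$$
d^2(y,\phi^*(x))\le\delta^2+(2+4K)\Delta(x,y)+4r^*(x)\mathbf 1\{r^*(x)>Kg_\delta(x)\}.
$$

Take $y=T_n(x)$, integrate, and average over trees. Let $n\to\infty$ using (i), then $K\to\infty$, then $\delta\to0$. We obtain $\int\langle d^2(T_n,\phi^*)\rangle\,d\mu\to0$.

By the definition of $F_n$,

$$
d(F_n,\phi^*)\le\langle d^2(F_n,T_n)\rangle^{1/2}+\langle d^2(T_n,\phi^*)\rangle^{1/2}\le2\langle d^2(T_n,\phi^*)\rangle^{1/2}+\sqrt{\eta_n}.
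$$

Hence $\|d(F_n,\phi^*)\|_{L^2(\mu)}\to0$. This norm bounds $\sqrt{R(F_n)}-\sqrt{R^*}$, which proves (ii).

### A.4 Proof of (iii)

Normalize the circle to have length one, and let $k=\lceil6\kappa_n\rceil$, with $n$ large. Divide a fixed arc of length $k/n$ into $4k$ equal *small* arcs, and divide its complement into $\lceil\log n\rceil$ equal arcs. Let $i^*$ be the first index with $Z_{i^*}=Z_n^*$, and add $X_{i^*}$ as a division point.

Every proper open arc is the trace of an open half-plane, so it can be cut off by a Voronoï split. Cut off, in a fixed order, all the open arcs except the small arcs that contain no observation. Almost surely, $X_{i^*}$ is the only observation in the last leaf $A^*$.

On a double sample, the partition is determined by a set of small arcs and one of $2n$ points. It has $O(\kappa_n)$ cells, so H1 holds. Also $D_n\le k/n+1/\log n$, so H2 holds.

By Chernoff's bound, the small arcs contain more than $2k$ observations in total with probability at most $e^{-k/3}\le n^{-2}$. So almost surely, for large $n$, at least $2k$ of them are empty, and $\mu(A^*)\ge k/(2n)\ge3\kappa_n/n$.

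On $A^*$, the prediction is within $\sqrt{\eta_n}$ of $Y_{i^*}$. By independence, $r^*(x)=R^*$ and $r(x,y)^{1/2}\ge d(y,o)-\sqrt{\mathbb EZ}$. Therefore

$$
R(T_n)-R^*\ge\mu(A^*)\Big[\big(\sqrt{Z_n^*}-\sqrt{\eta_n}-\sqrt{\mathbb EZ}\big)_+^2-R^*\Big].
$$

If the series in H3 diverges for some $\varepsilon$, the second Borel–Cantelli lemma gives $Z_n>\varepsilon n/\kappa_n$ infinitely often. Hence $\limsup_nR(T_n)\ge R^*+3\varepsilon$ almost surely. ∎

## Appendix B. Proofs of the propositions

### B.1 Proof of Proposition 1

H1–H3 hold with $\kappa_n=\log n$. Identify the circle with $\mathbb R/3\mathbb Z$ and the three points with $0,1,2$. For weights $f=(f_0,f_1,f_2)$ on these points, the Fréchet function at $i+u$, with $|u|\le1/2$, equals

$$
1-f_i-2u(f_{i+1}-f_{i-1})+u^2. \tag{8}
$$

In particular $R(y)-R^*=d^2(y,\{0,1,2\})$.

Say that a tree *votes* for the point nearest to its prediction, and let $(v_0,v_1,v_2)$ be the proportions of votes. By Theorem 1(i), the function minimized by $F_n$ is, almost surely, uniformly within $o(1)$ of the Fréchet function with weights $v$. Consider the event

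$$
v_0\ge1/16,\qquad v_1\ge1/16,\qquad v_2\le1/32. \tag{9}
$$

For such weights, (8) has a nonzero derivative at $0$ and at $1$, and it is larger at $2$ than at $0$. None of the three points is thus a minimizer. By compactness, there is $c>0$ such that, almost surely for large $n$, (9) implies $d(F_n,\{0,1,2\})\ge c$. It remains to bound the probability of (9) from below.

Let $N_0,N_1,N_2$ be the sample counts. For fixed $K$, the central limit theorem shows that the event

$$
E_n=\big\{|N_0-N_1|\le\sqrt n/K,\ \ K\sqrt n\le N_0-N_2\le2K\sqrt n\big\}
$$

has a positive limiting probability. We now condition on a sample in $E_n$.

The bootstrap frequencies $f$ differ from the sample frequencies by $n^{-1/2}$ times a vector that converges in law to an exchangeable Gaussian vector with nondegenerate differences. The minimum of (8) on the $i$-th arc is $1-f_i-O_{\mathbb P}(1/n)$. So, with probability tending to one, a tree votes for its most frequent point. If $K$ is large, the voting probabilities are therefore close to $(1/2,1/2,0)$ for large $n$, and we may assume $p_0p_1\ge2/9$ and $32p_2\le1/36$.

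The votes are conditionally independent, so $\mathbb E[v_0v_1]=(1-1/q_n)p_0p_1\ge1/9$. Since $v_0v_1\le1/4$, this gives $\mathbb P(v_0v_1\ge1/16)\ge7/36$. Markov's inequality gives $\mathbb P(v_2>1/32)\le1/36$. Hence (9) has conditional probability at least $1/6$. ∎

### B.2 Proof of Proposition 2

(i) Let $X$ and $Y$ be independent and uniform on $[0,1]$. Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal intervals. From the first interval, remove the points $X_i$ with $Y_i<1/2$, at most $\lfloor n^{2/3}\rfloor$ of them, and let them form a new cell.

The growth function is at most $(n+1)^{n^{2/3}}$. All cells have diameter at most $n^{-1/2}$, and the cell of any fixed $x$ has expected volume $V_n=1/\lceil\sqrt n\rceil$. Thus P1–P6 hold, P4 and P5 being the conditions $\log V_n=o(n)$ and $1/V_n=o(n/\log n)$. With probability tending to one, all the points with $Y_i<1/2$ are removed from the first interval. Hence $T_n(0)\to3/4$ and $r(0,T_n(0))-r^*(0)\to1/16$ in probability.

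(ii) Let $\bar\nu_n$ be the $\mu$-average of $\nu_{x'}$ over $\pi_n[x]$. By continuity, $\bar\nu_n\to\nu_x$ weakly, almost surely. Apply Lemma 1 with $J=\{1,\dots,n\}$ and $t=\log(n^2\Gamma_n[x])$ to $B=\mathcal X\times G$ and to $B=\mathcal X\times\mathcal Y$. The right side of (2) is $o(n\mu(\pi_n[x]))$. Hence $\nu_{n,x}(G)-\bar\nu_n(G)\to0$ almost surely, for each Borel set $G$.

Letting $G$ range over the finite unions of a countable base, the portmanteau theorem gives $\nu_{n,x}\to\nu_x$ weakly, almost surely. The functions $d^2(\cdot,y)$ are uniformly bounded and uniformly Lipschitz. Therefore $\sup_y|r_n(x,y)-r(x,y)|\to0$, and the claim follows. ∎

## Appendix C. Proof of Theorem 2

On a double sample, a split has at most $n^{O(1)}$ possible traces. For 2-medoids this is because both representatives belong to the double sample. For Euclidean 2-means it follows from Sauer's lemma for half-spaces. A tree has at most $2^{k_n}$ splits and $2^{k_n}$ leaves. Hence $\log\Gamma_n=O(2^{k_n}\log n)$, which is H1.

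We next show that $\mathbb E_\Theta D_n\to0$ almost surely, where $\mathbb E_\Theta$ denotes expectation given the data. The argument compares two quantizers of different precision.

Fix a variable $j$. For a node $A$, let $\lambda_A$ be the law of $x^{(j)}$ under $\mu_n^w(\cdot\mid A)$. Let $V_1(A)$ and $V_2(A)$ be the smallest mean squared distances, under $\lambda_A$, to one and to two admissible representatives. Set

$$
Q_k^s=\mathbb E_\Theta\sum_{A\text{ at depth }k}\mu_n^w(A)V_s(A),\qquad s=1,2.
$$

Let $b=d_j^2(\cdot,x_0^{(j)})$. Using in each node the observation nearest to $x_0^{(j)}$, we get $Q_k^2\le Q_k^1\le4P_nb$.

*Step 1: a large cost forces a large gain.* This is the usual greedy argument for submodular functions (Nemhauser et al., 1978). Let $\psi$ be a quantizer of $\mathcal X_j$ with $M$ values and error $\xi$. For each value $z$ that $\psi$ takes in the node, let $z'$ be the observation of the node nearest to $z$. If an observation $u$ of the node has $\psi(u)=z$, then $d_j^2(u,z')\le4\xi(u)$.

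Let $c$ attain $V_1(A)$. Every pair $(c,z')$ is admissible, so

$$
M\big(V_1(A)-V_2(A)\big)\ge\sum_z\lambda_A\big(d_j^2(\cdot,c)-d_j^2(\cdot,z')\big)_+\ge V_1(A)-4\lambda_A\xi .
$$

Summing over nodes and taking expectations,

$$
Q_k^1\le4P_n\xi+M(Q_k^1-Q_k^2)\le4P_n\xi+4M\sqrt{P_nb}\,\Big(\sqrt{Q_k^1}-\sqrt{Q_k^2}\Big). \tag{10}
$$

*Step 2: the gain is small at some depth.* Let $\psi'$ be a second quantizer, with range $\Psi'$ and error $\xi'$. Let $A_1,A_2$ be the children that variable $j$ would produce, with representatives $c_1,c_2$. For a trivial split, take $A_1=A$ and omit $A_2$. We have $V_1(A)\le\lambda_Ad_j^2(\cdot,c_s)$ for each $s$, and

$$
\mu_n^w(A)V_2(A)=\sum_s\mu_n^w(A_s)\,\lambda_{A_s}d_j^2(\cdot,c_s).
$$

Apply Lemma 3 to $\lambda_A$ and $\lambda_{A_s}$ at the point $c_s$. Then take $L^2$ norms over $(\Theta,A,s)$, with weights $\mu_n^w(A_s)$. This gives

$$
\sqrt{Q_k^1}-\sqrt{Q_k^2}\le2\sqrt{P_n\xi'}+\operatorname{diam}(\Psi')\sqrt{I_k}, \tag{11}
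$$

where

$$
I_k=\mathbb E_\Theta\sum_{A\text{ at depth }k}\sum_s\mu_n^w(A_s)\,\|\psi'_*\lambda_{A_s}-\psi'_*\lambda_A\|_1 .
$$

Let $\Phi_k=\mathbb E_\Theta\sum_{A\text{ at depth }k}\mu_n^w(A)\|\psi'_*\lambda_A\|_2^2$, which lies in $[0,1]$. Any split of a node $A$ into children $A_s$ increases this sum by

$$
\sum_s\mu_n^w(A_s)\,\|\psi'_*\lambda_{A_s}-\psi'_*\lambda_A\|_2^2\ge0.
$$

At each node, $j$ is the only variable drawn with probability $\theta/p$, independently of the weights and of the earlier levels. By the Cauchy–Schwarz inequality,

$$
I_k^2\le\frac{p|\Psi'|}\theta(\Phi_{k+1}-\Phi_k).
$$

Some $k<k_n$ therefore satisfies $I_k^2\le p|\Psi'|/(\theta k_n)$.

*Step 3: conclusion.* By (10), (11) and the strong law of large numbers, almost surely

$$
\limsup_n\min_{k<k_n}Q_k^1\le4P\xi+8M\sqrt{Pb\cdot P\xi'}.
$$

Choosing first $\psi$ and then $\psi'$ makes the right side arbitrarily small. So $\min_{k<k_n}Q_k^1\to0$ almost surely, for each $j$.

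In each leaf, use as the $j$-th coordinate of the center the optimal single representative of its ancestor at the minimizing depth. By Jensen's inequality, $\mathbb E_\Theta D_n$ is at most the sum over $j$ of $(\min_{k<k_n}Q_k^1)^{1/2}$. Hence $\mathbb E_\Theta D_n\to0$ almost surely.

Since $0\le D_n\le1$, H2 holds in probability. If $q_n/\log n\to\infty$, it holds almost surely by Hoeffding's inequality, applied given the data, and the Borel–Cantelli lemma. If $p=1$ and there is no resampling, then $D_n=\mathbb E_\Theta D_n$. Theorem 1 concludes the proof. ∎

## Appendix D. Proof of Theorem 3

### D.1 Greedy choice of the variable

Let $U=\sum_{i\ge1}99\,b_i100^{-i}$, where the $b_i$ are independent fair bits. Let $V$ be independent of $U$ and take the values $0,\frac1{100},1$ with probabilities $\frac25,\frac15,\frac25$. Set

$$
X=(V,U,\dots,U),\qquad Y=\big(\mathbf 1\{V=\tfrac1{100}\},\,U\big)\in\mathcal Y=\{0,1\}\times[0,1],
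$$

with the Euclidean distance on $\mathcal Y$. Then $R^*=0$. Call the first output coordinate the *label*. The Fréchet variance of a node is the frequency of its minority label plus the variance of $U$.

Consider any law on $[0,0.01]\cup[0.99,1]$ that gives mass at least $1/3$ to each interval. For either split function, the optimal cost is at most $10^{-4}$. One representative is then within $0.03$ of $0$ and the other is within $0.03$ of $1$. The split therefore separates the two intervals.

A *cylinder* of order $k$ is an event that fixes $b_1,\dots,b_k$. Since $n2^{-k_n}/\log n\to\infty$, Chernoff's bound and the Borel–Cantelli lemma give the following almost surely. Uniformly over cylinders of order $k\le k_n$, the empirical conditional law of $(V,b_{k+1})$ converges to its true law.

We show by induction that, for large $n$, the nodes at depth $k$ coincide on the support with the cylinders of order $k$. In such a node, after rescaling, the split on $U$ separates the two values of $b_{k+1}$. The split on $V$ separates $\{V<1\}$ from $\{V=1\}$.

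The majority label is $0$ in the node and in all these children, so the label contributes nothing to either decrease of variance. The means of $U$ in the two children differ by at least $0.98\cdot100^{-k}$ for the first split, and by at most $(0.01+o(1))100^{-k}$ for the second. The decrease of variance is this difference squared times the product of the two child proportions. That product tends to its largest value $1/4$ for the first split, so the first split wins.

Since $\theta=0$, a copy of $U$ is always drawn, which completes the induction. Every leaf then predicts the label $0$, so $R(T_n)\ge1/5$. ∎

### D.2 Exact 2-means in Hilbert space

We construct splits that remove observations from a node while new points of the same kind stay in it. We begin with two facts.

*Stability.* Let $x_1,\dots,x_N\in\ell^2$ be not all equal. An optimal 2-means pair consists of the two group means of an optimal bipartition. Such a bipartition maximizes $\|\sum_iu_ix_i\|^2$, where $u$ is the indicator of one group, centered and scaled to unit norm (see Zha et al., 2001). The two means are distinct. Each $x_i$ is strictly closer to the mean of its own group, since otherwise moving it and recomputing the means would lower the cost. In particular, equal points stay together.

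There are finitely many bipartitions. So, if all points are moved by at most a small enough $\tau>0$, every optimal bipartition of the moved points is optimal for the original ones. Moreover, strict comparisons with the two means are preserved, both for the $x_i$ and for any fixed finite set of further points moved by at most $\tau$.

*The basic configuration.* Let $f_0,\dots,f_a$ be orthonormal. Take the points $f_1,\dots,f_a$ together with $b$ copies of $\sqrt s\,f_0$, where

$$
1\le a<1/s<b. \tag{12}
$$

On centered vectors $u$, the quadratic form $\|\sum_iu_ix_i\|^2$ has eigenvalue $1$ on contrasts within the first group and $0$ on contrasts within the second. On the contrast between the two groups it has eigenvalue $b(1+sa)/(a+b)$, which exceeds $1$ because $sb>1$. The unique optimal bipartition thus separates the two groups.

The two means have squared norms $1/a$ and $s<1/a$. Hence any vector orthogonal to $f_0,\dots,f_a$ is strictly closer to $\sqrt s\,f_0$.

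*The distribution.* Choose integers $m_l\ge1$ with $\sum_{l\ge1}(2/3)^{m_l}\le\delta$. Take an orthonormal family $(e_{l,j,i})$ indexed by $l\ge1$, $1\le j\le m_l$ and $i\ge0$. Let all the variables $J_l$ and $\omega_l$ be independent, with $\mathbb P(J_l\ge j)=(2/3)^{j-1}$ for $j\ge1$ and $\omega_l$ uniform on $\{1,\dots,M_l\}$. Define $W_0=0$ and

$$
W_l=W_{l-1}+\sum_{j=1}^{m_l}\gamma_{l,j}\Big(\mathbf 1\{J_l>j\}\sqrt{s_{l,j}(W_{l-1})}\;e_{l,j,0}+\mathbf 1\{J_l=j\}\,e_{l,j,\omega_l}\Big),
$$

where

$$
\frac1{s_{l,j}(z)}=\frac{n_l}2\,\mathbb P(W_{l-1}=z)\,(2/3)^{j-1}.
$$

Set $X=\lim_lW_l$ and $Y=\mathbf 1\{J_l>m_l\text{ for some }l\}$.

The parameters are chosen recursively. Suppose that $W_{l-1}$ has been defined and takes $K_l<\infty$ values.

1. Choose $n_l>n_{l-1}$ so large that $k_{n_l}\ge K_l+m_l$, all $s_{l,j}\le1$, and the following holds with probability at least $1-1/l$ in a sample of size $n_l$. For all $z$ and $j$, the number $a$ of observations with $W_{l-1}=z,\ J_l=j$ and the number $b$ with $W_{l-1}=z,\ J_l>j$ satisfy (12) for $s=s_{l,j}(z)$. This is possible by the law of large numbers, since $\mathbb Ea=2/(3s)$ and $\mathbb Eb=4/(3s)$.

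2. Choose $M_l$ so large that $n_l+1$ independent copies of $\omega_l$ are distinct with probability at least $1-1/l$.

3. Choose the numbers $\gamma_{l,j}>0$ in lexicographic order, each at most half the preceding one. Require $2\gamma_{l,1}\le\tau$, where $\tau$ is a stability radius for all nonconstant configurations of at most $n_l$ values of $W_{l-1}$. Require also that the successor of each $\gamma_{l,j}$ be at most $\tau'\gamma_{l,j}/2$. Here $\tau'$ is a stability radius for all basic configurations with $a+b\le n_l$ and $s=s_{l,j}(z)$, the further points being $0$ and a new orthogonal unit vector. Up to isometry, finitely many configurations are involved.

The variable $X$ is within $2\gamma_{l,1}$ of a finite set for every $l$, so its support is compact. We have $J_l>m_l$ exactly when the coordinate of $X$ along $e_{l,m_l,0}$ is nonzero. Hence $Y$ is a function of $X$ and $R^*=0$. Also $\mathbb P(Y=1)\le\delta$.

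*The path of a new point.* Take a sample of size $n_l$ and an independent point $X$, whose value of $W_{l-1}$ is denoted by $z$. Work on the events of items 1 and 2, which hold together with probability at least $1-2/l$.

Suppose that the node of $X$ contains observations with different values of $W_{l-1}$. By stability, its split separates some of these values, and it keeps together all points that share a value, including $X$. After fewer than $K_l$ splits, $X$ is therefore in a node whose observations are exactly those with $W_{l-1}=z$.

Suppose next that the observations in the node of $X$ are those with $W_{l-1}=z$ and $J_l\ge j$, for some $j\le m_l$. They agree in all coordinates that precede the block $(l,j)$. These coordinates affect neither the bipartition nor the side on which $X$ falls. Delete them and divide by $\gamma_{l,j}$.

Up to errors of norm at most $\tau'$, the observations now form a basic configuration with $f_0=e_{l,j,0}$. The new point becomes $\sqrt s\,f_0$, a new orthogonal unit vector, or $0$, according as its own $J_l$ is greater than, equal to, or less than $j$. In all three cases it follows the observations with $J_l>j$.

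After $m_l$ such splits, every observation in the node of $X$ has output $1$. This happens by depth $k_{n_l}$, and later splits have nonempty children. Hence $T_{n_l}(X)=1$, and

$$
\mathbb ER(T_{n_l})\ge\mathbb P\big(T_{n_l}(X)=1,\ Y=0\big)\ge1-\delta-2/l .
$$

Letting $l\to\infty$ completes the proof. ∎
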